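# How Narrow Can Honest Confidence Bands for Isotonic Quantile Curves Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a confidence band for an isotonic quantile curve which is honest for arbitrary independent observations and uses no correction for multiple testing. At every stochastically ordered distribution, its expected maximal horizontal width is optimal up to a constant factor and an additive constant, even among honest bands designed for that distribution. The band of Dümbgen and Lüthi (2022) loses at most a factor of order $\log n$, and every band obtained by inverting a sign test loses this factor at some distributions. For the area of a band the situation is different: in the worst case, every honest band loses a factor of order $\log n$.

## 1 Introduction

Consider fixed covariate values $X_1<\dots<X_n$ and independent real responses $Y_1,\dots,Y_n$ with unknown distribution functions $F=(F_1,\dots,F_n)$. Fix $\gamma\in(0,1)$ and $\alpha\in(0,1/2)$. A vector $q\in\mathbb R^n$ is a *quantile curve* of $F$ if $F_i(q_i-)\le\gamma\le F_i(q_i)$ for all $i$. A *band* is a pair of possibly randomized statistics $L,U\in[-\infty,\infty]^n$. It is *honest* if
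$$\mathbb P(L\le q\le U)\ge 1-\alpha$$
for every $F$ and every isotonic quantile curve $q$ of $F$.

Dümbgen and Lüthi (2022), extending Dümbgen and Johns (2004), obtain an honest band from binomial tests on intervals. They show under regularity conditions that at a jump of the curve, their band crosses a horizontal line within a covariate interval of length $O(\log(n)/n)$. We measure precision by this crossing length, counted in design points:
$$w(r):=\#\{i: L_i<r<U_i\},\qquad W:=\max_{r\in\mathbb R}w(r),\qquad \bar W:=\int_0^1w(r)\,dr .$$
Thus $W$ is the maximal horizontal width, and $\bar W$ is the area of the band between the levels $0$ and $1$. Both make sense without smoothness or densities. For linear curves, $W$ is equivalent to the vertical width away from the boundary.

We ask how much narrower an honest band can be at a given $F$. Section 2 constructs a new honest band. Section 3 shows that for every stochastically ordered $F$ and every $n$, the smallest possible value of $1+\mathbb EW$ equals an explicit number $v_*(F)$ up to constants, and that the new band attains it. Combined with the other results of that section, this gives the table below. An entry is the order of the largest ratio, over stochastically ordered $F$, between $1+\mathbb EW$ (or $1+\mathbb E\bar W$) and its infimum over all honest bands at the same $F$.

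| | width $W$ | area $\bar W$ |
|---|---|---|
| Band of Dümbgen and Lüthi | $\log n$ | $\log n$ |
| Best band inverting a sign test | $\log n$ | $\log n$ |
| Best honest band | $1$ | $\log n$ |

Section 4 contains examples. For the median of $Y_i=i+\varepsilon_i$, sign tests give width at least of order $\log n$, whereas the optimal order is $(\log n)^{1/3}$ for Gaussian errors and $1$ for uniform errors. We also show there that the optimality result fails without stochastic ordering.

The closest optimality results known to us concern Gaussian errors. Dümbgen (2003) gives minimax bounds for bands in Lévy type distances and asymptotic bounds at continuously differentiable curves. Datta et al. (2024) treat several covariates. Cai et al. (2013) construct confidence intervals at a single point which are optimal up to a constant at each monotone function, and we borrow their notion of optimality. Here the coverage is simultaneous, the error laws are unknown, and the comparison holds for all stochastically ordered laws.

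The construction combines several familiar ideas. Smoothing until an estimate has the desired shape goes back to Silverman (1981) and, for monotonicity, to Bowman et al. (1998). That a few independent estimates rarely all err in the same direction is the basis of the HulC (Kuchibhotla et al., 2021). Avoiding multiplicity corrections by requiring that all tests reject, or by testing in a fixed order, is classical (Berger, 1982; Hsu and Berger, 1999). The additional step here is a correlation argument which lets the same data generate the hypotheses, test them and select the scale.

## 2 Construction of the band

An event is *increasing* if it is preserved when any of the $Y_i$ is increased, and *decreasing* if its complement is increasing. Harris' inequality states that for independent real random variables, an increasing and a decreasing event have nonpositive covariance (Harris, 1960; Esary et al., 1967).

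**Lemma 1.** *Let $E_1,\dots,E_N$ and $V_1,\dots,V_N$ be increasing events. Suppose that for each $t$, the events $E_t$ and $V_t$ depend on disjoint sets of observations, and $\mathbb P(V_t)\le\epsilon$. Let $T$ be the first $t$ such that $E_t$ occurs. Then*
$$\mathbb P(T\text{ exists and }V_T\text{ occurs})\le\epsilon .$$

**Proof of Lemma 1.** Fix $t$, and condition on all observations outside the set on which $V_t$ depends. This determines whether $E_t$ occurs and does not change the probability of $V_t$. The event $E_1^c\cap\dots\cap E_{t-1}^c$ is decreasing in the remaining observations. So Harris' inequality gives $\mathbb P(T=t,\,V_t)\le\epsilon\,\mathbb P(T=t)$. Now sum over $t$. ∎

We use the block sizes $\mathcal M:=\{2^j-1:j\ge1\}$. Let
$$\theta:=\sup_{m\in\mathcal M}\ \max_{p\in\{\gamma,1-\gamma\}}\mathbb P\bigl(\mathrm{Bin}(m,p)<pm\bigr).$$
Each probability is less than one, and they tend to $1/2$ as $m\to\infty$. Hence $\max(\gamma,1-\gamma)\le\theta<1$. Let $s$ be the smallest integer with $\theta^s\le\alpha/2$. It does not depend on $n$.

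For $m\in\mathcal M$ put $K:=\lfloor n/m\rfloor$. For $1\le k\le K$, block $k$ consists of the indices $(k-1)m+1,\dots,km$, and $M_k$ is its $\lceil\gamma m\rceil$-th smallest response. So $M_k>r$ if and only if fewer than $\gamma m$ responses in the block are at most $r$. Let $\operatorname{med}$ denote the upper median, which exceeds $r$ if and only if at least half of its arguments do. For $1\le k\le K-s$ define
$$\ell_k=\ell_k^{(m)}:=\min\Bigl\{M_k,\ \min_{k+s<l\le K}\operatorname{med}(M_{k+s+1},\dots,M_l)\Bigr\},$$
where $\min\emptyset=\infty$. This is a candidate lower bound for $q_{(k+s)m}$. It does not use the blocks $k+1,\dots,k+s$, which serve to check it.

Call $k$ a *record* if $\ell_k>\ell_j$ for all $j<k$. The size $m$ is *accepted* if
$$\min(M_{k+1},\dots,M_{k+s})\ge\ell_k\quad\text{for every record }k .$$
Sizes with $K\le s$ are accepted trivially. Let $\hat m$ be the smallest size such that all sizes $m\ge\hat m$ are accepted, and set
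$$L_i:=\max\bigl\{\ell_k^{(m)}: m\ge\hat m,\ (k+s)m\le i\bigr\},\qquad\max\emptyset:=-\infty. \tag{1}$$
The vector $(-U_n,\dots,-U_1)$ is obtained in the same way from $(-Y_n,\dots,-Y_1)$, with $1-\gamma$ in place of $\gamma$.

**Theorem 2.** *The band defined by (1) is honest.*

**Proof of Theorem 2.** Let $q$ be an isotonic quantile curve. By symmetry it suffices to show that $\mathbb P(L\not\le q)\le\alpha/2$. List the pairs $t=(m,k)$ by decreasing $m$ and, for equal $m$, by increasing $k$. Put
$$E_t:=\{\ell_k>q_{(k+s)m}\},\qquad V_t:=\{\min(M_{k+1},\dots,M_{k+s})>q_{(k+s)m}\}.$$
These events are increasing and depend on disjoint sets of observations. Since $F_i(q_{(k+s)m})\ge\gamma$ for $i\le(k+s)m$, we have $\mathbb P(V_t)\le\theta^s$.

If $L\not\le q$, then $E_t$ occurs for some pair of size at least $\hat m$. So the first such pair $T=(m,k)$ in the whole list satisfies $m\ge\hat m$, and $m$ is accepted. For $j<k$,
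$$\ell_j\le q_{(j+s)m}\le q_{(k+s)m}<\ell_k .$$
Hence $k$ is a record, and $V_T$ occurs. By Lemma 1 this has probability at most $\theta^s\le\alpha/2$. ∎

**A simple special case.** For $\gamma=1/2$ and $\alpha=0.05$ we have $\theta=1/2$ and $s=6$. If $M_1\le\dots\le M_K$, then $\ell_k=M_k$ and $m$ is accepted. So Theorem 2 also justifies the following cruder rule for a lower $97.5\%$ bound. Refine the blocks as long as their medians stay sorted, and then use $M_k$ from the end of block $k+6$ onwards.

**Computation.** For fixed $m$, sort the $M_k$ once. For each $k$, the medians in $\ell_k$ can then be read off a sorted linked list by deleting $M_K,M_{K-1},\dots$ in turn, which takes $O(K)$ steps. The whole band takes $O(n^2)$ steps.

## 3 Optimality

From now on $n\ge2$, and $c,C$ denote positive constants depending only on $\alpha$ and $\gamma$. Honesty always refers to the full model of Section 1. Widths are compared at distributions satisfying the following assumption.

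**(S)** The responses are stochastically ordered, that is, $F_1\ge F_2\ge\dots\ge F_n$.

This is the model of Mösching and Dümbgen (2020). It includes isotonic binary regression and all isotonic location models with identically distributed errors. Under (S), let $q$ be the isotonic curve of minimal $\gamma$-quantiles, and put
$$\tau(r):=\#\{i:F_i(r)\ge\gamma\}=\#\{i:q_i\le r\}.$$
Set $F_i\equiv1$ for $i\le0$ and $F_i\equiv0$ for $i>n$. Let
$$H(p):=\gamma\log\frac\gamma p+(1-\gamma)\log\frac{1-\gamma}{1-p},$$
with $H(0)=H(1)=\infty$. For integers $v\ge1$ define
$$a_v(r):=\exp\bigl(-vH(F_{\tau(r)+v}(r))\bigr),\qquad b_v(r):=\exp\bigl(-vH(F_{\tau(r)+1-v}(r))\bigr).$$
These numbers measure how hard it is to notice that the crossing point $\tau(r)$ has been moved by $v$ positions to the right or left. Finally, with $\sup\emptyset:=0$,
$$\Sigma(v):=\sum_{j\ge0}\ \sup_{r:\ jv\le\tau(r)<(j+1)v}\bigl(a_v(r)+b_v(r)\bigr),\qquad v_*:=\min\{v\ge1:\Sigma(v)\le1/2\}.$$
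The minimum exists because $\Sigma(n+1)=0$.

**Theorem 3.** *Suppose that (S) holds.*

*(i) For every honest band there is a level $r$ such that*
$$\mathbb P\bigl(L\le q\le U\ \text{ and }\ 1+w(r)\ge c\,v_*\bigr)\ge1/2-\alpha .$$

*(ii) The band of Section 2 satisfies*
$$\mathbb P(W>Cx\,v_*)\le64\cdot2^{-x}\quad\text{for all }x\ge1 .$$

Let $w'$ be the crossing length of any other honest band, which may be designed for the given $F$. Then (i) and (ii) show that the band of Section 2 satisfies
$$\mathbb E\max_r w(r)\le C\Bigl(1+\sup_r\mathbb E\,w'(r)\Bigr). \tag{2}$$
Note that the supremum on the right is outside the expectation.

For the proofs, fix $C_0\ge\max\{1/\gamma,1/(1-\gamma)\}$ such that
$$\max\Bigl\{\frac{\gamma^2}p+\frac{(1-\gamma)^2}{1-p},\ \frac{p^2}\gamma+\frac{(1-p)^2}{1-\gamma}\Bigr\}\le e^{C_0H(p)}\quad\text{for }0<p<1. \tag{3}$$
This is possible because the logarithm of either expression, divided by $H(p)$, is continuous for $p\ne\gamma$ and has finite limits at $0$, $\gamma$ and $1$. Put
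$$\eta:=(1/2-\alpha)/3,\qquad\rho:=(1+9\eta^2)^{-1/C_0}\in(1/2,1).$$

Given a band, call a level $r$ *regular* if it differs from all $q_i$ and is not an atom of any $Y_i$, $L_i$ or $U_i$. All but countably many levels are regular. A regular level is *$v$-narrow* if
$$\mathbb P(L\le q\le U\text{ and }w(r)<v)\ge1/2 .$$
The next lemma uses a mixture over random sets of local perturbations, a device from signal detection (Ingster, 1997); see Cai et al. (2014) for related arguments for bands.

**Lemma 4.** *Suppose that (S) holds and the band is honest.*

*(a) If $r$ is $v$-narrow, then $a_v(r)\le\rho$.*

*(b) If $r_1,\dots,r_J$ are $v$-narrow and $|\tau(r_j)-\tau(r_k)|\ge v$ for $j\ne k$, then $\sum_ja_v(r_j)^{3C_0}\le\eta^{-6}$.*

*Both statements hold for $b_v$ as well.*

**Proof of Lemma 4.** Discard all levels with $a_v(r_j)=0$. Then the sets $I_j:=\{\tau(r_j)+1,\dots,\tau(r_j)+v\}$ are disjoint subsets of $\{1,\dots,n\}$, and $0<F_i(r_j)\le\gamma$ for $i\in I_j$. Define
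$$\Lambda_j:=\prod_{i\in I_j}\Bigl(\frac{\gamma\,1_{[Y_i\le r_j]}}{F_i(r_j)}+\frac{(1-\gamma)1_{[Y_i>r_j]}}{1-F_i(r_j)}\Bigr),\qquad D_j:=a_v(r_j)^{-C_0}\ge1 .$$
The $\Lambda_j$ are independent with mean one. By (S) and (3),
$$\mathbb E\Lambda_j^2\le D_j\quad\text{and}\quad\mathbb E\Lambda_j^{-1}\le D_j .$$

For $T\subset\{1,\dots,J\}$, let $\mathbb P_T$ have density $\prod_{j\in T}\Lambda_j$ with respect to $\mathbb P$. Under $\mathbb P_T$ the responses are independent, and replacing $q_i$ with $r_j$ for $i\in I_j$, $j\in T$, gives a quantile curve. This curve is isotonic, because $q_i\le r_j$ exactly when $i\le\tau(r_j)$, and the $r_j$ are ordered like the $I_j$.

Let $G_j:=\{L_i>r_j\text{ for some }i\in I_j\}$. Honesty gives
$$\mathbb P_T\Bigl(\bigcap_{j\in T}G_j^c\Bigr)\ge1-\alpha. \tag{4}$$
If the band covers $q$, then $U_i>r_j$ on $I_j$. If in addition $w(r_j)<v$, then $L_i\ge r_j$ for some $i\in I_j$. As $r_j$ is regular, it follows that $\mathbb P(G_j)\ge1/2=\alpha+3\eta$.

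With $T=\{j\}$ we obtain $3\eta\le\mathbb E|\Lambda_j-1|\le(D_j-1)^{1/2}$, which proves (a).

For (b), suppose that $\Delta:=\sum_jD_j^{-3}>\eta^{-6}$. Put $\pi_j:=\eta\Delta^{-1/2}D_j^{-2}<1$ and
$$\Gamma:=\prod_j(1-\pi_j+\pi_j\Lambda_j),\qquad Z:=\sum_j\frac{\eta\pi_j}{D_j}\,1_{G_j\cap\{\Lambda_j\ge\eta/D_j\}} .$$
Then $\mathbb E\Gamma=1$ and $\mathbb E\Gamma^2\le\exp(\sum_j\pi_j^2D_j)=e^{\eta^2}$, so
$$\mathbb E(\Gamma-1)^+=\tfrac12\mathbb E|\Gamma-1|\le\eta .$$
Moreover, $Z\le z:=\eta^2\Delta^{1/2}$, and $z>1/\eta$. Markov's inequality gives $\mathbb P(\Lambda_j<\eta/D_j)\le\eta$, whence $\mathbb EZ\ge(\alpha+2\eta)z$ and
$$\mathbb E\frac Z{1+Z}\ge(\alpha+2\eta)\frac z{1+z}>\alpha+\eta .$$
Now average (4) over a random set $T$ containing each $j$ independently with probability $\pi_j$. This yields
$$
\begin{aligned}
1-\alpha&\le\mathbb E\prod_j\bigl(1-\pi_j+\pi_j\Lambda_j1_{G_j^c}\bigr)
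\le\mathbb E\frac{\Gamma}{\prod_j(1+\pi_j\Lambda_j1_{G_j})}\\
&\le\mathbb E\frac\Gamma{1+Z}\le\eta+1-\mathbb E\frac Z{1+Z}<1-\alpha,
\end{aligned}
$$
a contradiction.

For $b_v$, repeat the argument with $I_j:=\{\tau(r_j)-v+1,\dots,\tau(r_j)\}$ and $G_j:=\{U_i<r_j\text{ for some }i\in I_j\}$. Here $\gamma\le F_i(r_j)<1$ and $q_i<r_j$ on $I_j$. ∎

**Proof of Theorem 3.** For part (i), fix an integer $N\ge3C_0$ with $4\eta^{-6}\rho^{N-3C_0}\le1/2$, and let $v:=\lceil v_*/N\rceil-1$. We prove the claim with $c=1/N$. It is trivial if $v=0$. If $v\ge1$, it holds at any regular level which is not $v$-narrow. So suppose that all regular levels are $v$-narrow.

Let $\bar a_j$ and $\bar b_j$ be the suprema of $a_v$ and $b_v$ over $\{r:jv\le\tau(r)<(j+1)v\}$. Since $\tau$ and all $F_i$ are right-continuous, these suprema may be taken over regular levels only. Applying Lemma 4 separately to even and odd $j$ gives
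$$\bar a_j,\bar b_j\le\rho\quad\text{and}\quad\sum_j\bigl(\bar a_j^{3C_0}+\bar b_j^{3C_0}\bigr)\le4\eta^{-6}.$$
By (S), $a_{Nv}\le a_v^N$ and $b_{Nv}\le b_v^N$. Therefore $\Sigma(Nv)\le\sum_j(\bar a_j^N+\bar b_j^N)\le1/2$. This contradicts $Nv<v_*$ and proves part (i).

For part (ii), write $v=v_*$. Let $R$ be a countable dense set of levels which are not atoms of any $Y_i$. Consider a size $m\in\mathcal M$ with
$$t:=\frac m{(2s+4)v}\ge C_0 .$$
For $r\in R$ let $k_0:=\lfloor\tau(r)/m\rfloor+1$. Call block $k\in\{1,\dots,K\}$ *wrong* if $k>k_0$ and $M_k\le r$, or if $k<k_0$ and $M_k>r$.

*Step 1: A single block.* We claim that
$$\mathbb P(\text{block }k\text{ is wrong})\le\begin{cases}a_v(r)^{m/(2v)}&\text{if }k>k_0,\\ b_v(r)^{m/(2v)}&\text{if }k<k_0.\end{cases} \tag{5}$$
Let $k>k_0$ and $p:=F_{\tau(r)+v}(r)$. All indices in the block satisfy $F_i(r)\le\gamma$, and all but at most $v-1$ satisfy $F_i(r)\le p$. If $p=0$, the block is almost surely not wrong, because $v\le\gamma m$.

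If $p>0$, let $\lambda_i:=\gamma/p$ when $Y_i\le r$, and $\lambda_i:=(1-\gamma)/(1-p)$ otherwise. If the block is wrong, the product of its $\lambda_i$ is at least $e^{mH(p)}$. We have $\mathbb E\lambda_i\le1$ when $F_i(r)\le p$, and $\mathbb E\lambda_i\le e^{C_0H(p)}$ for the other indices by (3). Markov's inequality gives the bound
$$e^{-(m-C_0v)H(p)}\le e^{-mH(p)/2},$$
as claimed. The case $k<k_0$ is symmetric, with $p:=F_{\tau(r)+1-v}(r)$.

*Step 2: All levels.* Say that $r$ *fails on the right* if for some $u\ge1$, at least $u/(s+2)$ of the blocks $k_0+1,\dots,k_0+u$ are wrong. Nonexistent blocks are never wrong. Failure on the left is defined with the blocks $k_0-1,\dots,k_0-u$.

By (5) and independence, $r$ fails on the right with probability at most
$$\min\Bigl\{1,\sum_{u\ge1}\bigl(2a_v(r)^t\bigr)^u\Bigr\}\le4a_v(r)^t\le8\cdot2^{-t}a_v(r),$$
where we used $a_v(r)\le\Sigma(v)\le1/2$.

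Group the levels in $R$ according to $k_0$. Within a group, the events of failure on the right are nested, so the probability of their union is the supremum of their probabilities. Each set $\{r:jv\le\tau(r)<(j+1)v\}$ meets at most two groups. Hence the suprema of $a_v$ over the groups sum to at most $2\Sigma(v)\le1$. The same reasoning applies on the left, and so
$$\mathbb P(\text{some }r\in R\text{ fails at size }m)\le16\cdot2^{-t}. \tag{6}$$

*Step 3: Levels which do not fail.* Suppose that $r$ fails on neither side. Then no block within distance $s+1$ of $k_0$ is wrong.

First, $\ell_k\le r$ for all $k<k_0$. If $k\ge k_0-s-1$, this follows from $M_k\le r$. Otherwise fewer than half of $M_{k+s+1},\dots,M_{k_0-1}$ exceed $r$, so their upper median is at most $r$.

Second, $\ell_{k_0+1}>r$ if $k_0+1\le K-s$. Indeed, $M_{k_0+1}>r$. Among the $u$ blocks following block $k_0+s+1$, fewer than $(s+1+u)/(s+2)\le(u+1)/2$ are wrong, hence at most $u/2$.

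Consequently, the first $k$ with $\ell_k>r$, if there is one, is $k_0$ or $k_0+1$, and it satisfies $\min(M_{k+1},\dots,M_{k+s})>r$.

It follows that $m$ is accepted if no level in $R$ fails. For otherwise there are a record $k$ and a level $r\in R$ with
$$\max\bigl\{\ell_1,\dots,\ell_{k-1},\ \min(M_{k+1},\dots,M_{k+s})\bigr\}<r<\ell_k,$$
which we have just excluded.

*Step 4: Conclusion.* Let $m$ be the smallest size with $m\ge(2s+4)C_0xv$. Then $m\le3(2s+4)C_0xv$. Successive sizes at least double. So by (6), with probability at least $1-32\cdot2^{-x}$, no level in $R$ fails at any size from $m$ upwards. In that case $\hat m\le m$, and Step 3 gives
$$L_i>r\quad\text{for all }r\in R\text{ and }i\ge\tau(r)+(s+2)m .$$

Apart from the bound on $\Sigma(v)$, the argument used only that $\tau$ is isotonic, with $F_i(r)\ge\gamma$ for $i\le\tau(r)$ and $F_i(r)\le\gamma$ for $i>\tau(r)$. It therefore applies to the reflected data at the levels $-r$, $r\in R$, with $n-\tau(r)$ in place of $\tau(r)$ and with $a_v$ and $b_v$ interchanged. With the same probability bound, $U_i<r$ for all $r\in R$ and $i\le\tau(r)+1-(s+2)m$.

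On both events, $w(r)\le(2s+4)m$ for all $r\in R$. The sets $\{r:w(r)\ge k\}$ are open, so $W\le(2s+4)m$. This proves part (ii) with $C=3(2s+4)^2C_0$. ∎

**Sign tests and area.** The lower bound of Dümbgen and Lüthi (2022) is
$$L_i^{\rm DL}=\max\{Y_{B:c_\ell(\#B)}:B\in\mathcal B,\ \max B\le i\}.$$
Here $\mathcal B$ is a family of index intervals, $Y_{B:j}$ is the $j$-th smallest response in $B$, and $Y_{B:0}=-\infty$. The critical value $c_\ell(m)$ is the $\kappa$-quantile of $\mathrm{Bin}(m,\gamma)$, where $\kappa\ge\alpha/(n(n+1))$ is calibrated to give level $\alpha$. The upper bound is obtained by reflection. We keep their assumption (A): every index interval contains a member of $\mathcal B$ with at least half of its points.

Call a band *sign-based* if there is a set $\mathcal A\subset\{0,1\}^n$ with the following two properties:

- A vector of independent Bernoulli$(\gamma)$ variables lies in $\mathcal A$ with probability at least $1-\alpha$.
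- The band contains every isotonic $g$ such that $g_i\ne Y_i$ for all $i$ and $(1_{[Y_i\le g_i]})_{i=1}^n\in\mathcal A$.

The band of Dümbgen and Lüthi is sign-based by their displays (1)–(4). So is the band obtained from any other test on the residual signs, whatever its weights and calibration. Put
$$m_n:=\Bigl\lfloor\frac{\log n}{4\log(1/(1-\gamma))}\Bigr\rfloor .$$

**Theorem 5.** *(i) Under (S) and (A), and for the area $\bar W'$ of any honest band,*
$$\mathbb EW^{\rm DL}\le Cv_*\log n\quad\text{and}\quad\mathbb E\bar W^{\rm DL}\le C(1+\mathbb E\bar W')\log n .$$

*(ii) If the $F_i$ are continuous and have a strictly increasing quantile curve, then every sign-based band satisfies*
$$\mathbb P(W\ge m_n-1)\ge1-\alpha-o(1).$$

*(iii) For every honest band there are distributions $F$ on $[0,1]$ satisfying (S), and another honest band with area $\bar W'$, such that under $F$,*
$$\mathbb P(\bar W\ge m_n/5)\ge1-\alpha-o(1)\quad\text{whereas}\quad\bar W'\le2s+o(1)\ \text{ almost surely}.$$

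*The terms $o(1)$ depend only on $n$, $\alpha$ and $\gamma$.*

The table in the introduction follows from Theorems 3 and 5 and the example with bounded errors in Section 4. Intersecting the band of Section 2 with that of Dümbgen and Lüthi, each at level $\alpha/2$, attains both entries of its last row.

Part (iii) is a worst-case statement, and in its example the optimal area is bounded. We do not claim that a factor $\log n$ must also be lost when the optimal area is large.

**Proof of Theorem 5.** For part (i), suppose that $r$ is not an atom of any $Y_i$ and that $a_v(r),b_v(r)\le\rho$. Let $N:=\lceil Cv\log n\rceil$ with $C$ sufficiently large. We claim that
$$\mathbb P\bigl(L_i^{\rm DL}>r\text{ for all }i\ge\tau(r)+v+2N\bigr)\ge1-n^{-2}. \tag{7}$$
We may assume that $\tau(r)+v+2N\le n$. Put $\delta:=\gamma-F_{\tau(r)+v}(r)$. Since $H(\gamma-\delta)/\delta^2$ is bounded for $\delta\le\gamma/2$, the inequality $a_v(r)\le\rho$ implies $v\delta^2\ge c$.

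By (A), the interval $\{\tau(r)+v+1,\dots,\tau(r)+v+2N\}$ contains some $B\in\mathcal B$ with $m:=\#B\ge N$. The inequality of Hoeffding (1963) gives
$$c_\ell(m)\ge m\gamma-\sqrt{m\log(1/\kappa)/2}\ge m(\gamma-\delta/2).$$
The number of $i\in B$ with $Y_i\le r$ has mean at most $m(\gamma-\delta)$. So it reaches $c_\ell(m)$ with probability at most $e^{-m\delta^2/2}\le n^{-2}$, which proves (7). Together with the reflected statement, this gives $w^{\rm DL}(r)\le2v+4N$ with probability at least $1-2n^{-2}$.

With $v=v_*$, this applies to a dense set of levels. The events in (7) are nested among levels with the same $\tau(r)$, and $\tau$ takes at most $n+1$ values. Hence $W^{\rm DL}\le2v_*+4N$ with probability at least $1-2(n+1)n^{-2}$. Since $W^{\rm DL}\le n$, the first bound follows.

For the second bound, let $r$ be regular for the competing band. By Markov's inequality, $r$ is $v$-narrow for $v:=1+\lfloor\mathbb Ew'(r)/(1/2-\alpha)\rfloor$. Lemma 4(a) now gives $\mathbb Ew^{\rm DL}(r)\le C(1+\mathbb Ew'(r))\log n$, and we integrate over $r$.

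For parts (ii) and (iii), let $n$ be large and consider $K=\lfloor n/m\rfloor$ blocks of size $m=m_n$. Note that $h:=(1-\gamma)^m\ge n^{-1/4}$.

In part (ii), let $q$ be the strictly increasing quantile curve. The variables $1_{[Y_i\le q_i]}$ are independent Bernoulli$(\gamma)$. With probability at least $1-\alpha-e^{-Kh}$, their vector lies in $\mathcal A$ and vanishes on some block $\{j+1,\dots,j+m\}$. Let $g$ equal $q_{j+1}$ on this block and $q$ elsewhere. Then $g$ is isotonic and has the same residual signs as $q$, so the band contains both curves. Thus $w(r)\ge m-1$ for $q_{j+1}<r<q_{j+2}$, which proves part (ii).

For part (iii), put $z_k:=(k-1)m/n$. For $T\subset\{1,\dots,K\}$, define $F^T$ as follows. If $i$ lies in a block $k\in T$, then $Y_i=z_k$ with probability $\gamma$, and $Y_i=i/n$ otherwise. For all other $i$, $Y_i=i/n$. Then (S) holds, and the minimal quantile curve $q^T$ equals $z_k$ on each block $k\in T$ and $i/n$ elsewhere.

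Let $T$ contain each $k$ independently with probability $\pi:=n^{-2/3}$. Call block $k$ *clean* if $Y_i=i/n$ throughout it. Call it *cut* if it is clean and $L_i>z_k$ for one of its indices. Given the data and the band, the clean blocks belong to $T$ independently with probability
$$\frac{\pi h}{1-\pi+\pi h}\ge n^{-11/12}.$$
The band covers $q^T$ only if no cut block belongs to $T$. So the probability that it covers $q^T$ and cuts at least $K/4$ blocks is at most $\exp(-Kn^{-11/12}/4)=o(1)$. Also $\mathbb P(\#T>n^{1/3})\le1/m$.

Hence with probability at least $1-\alpha-o(1)$, we have $\#T\le n^{1/3}$, the band covers $q^T$, and at least $K/2$ blocks are neither cut nor in $T$. On these blocks $L_i\le z_k$ and $U_i\ge i/n$, so
$$\bar W\ge\frac K2\cdot\frac{m(m+1)}{2n}\ge\frac m5 .$$
Thus the first assertion holds under $F^T$ for some fixed $T$ with $\#T\le n^{1/3}$.

The competing band comes from a general recipe. Let $I$ be a set of indices and $(y_j)_{j\in I}$ a fixed isotonic vector. Let $l_i$ be the $s$-th largest of the $y_j$ with $j\le i$, and let $u_i$ be the $s$-th smallest of those with $j\ge i$. If there are fewer than $s$ such values, put $l_i=-\infty$ or $u_i=\infty$, respectively. Define
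$$(L',U'):=\begin{cases}(l,u)&\text{if }Y_j=y_j\text{ for all }j\in I,\\(-\infty,\infty)&\text{otherwise.}\end{cases} \tag{8}$$
This band is honest. Indeed, suppose that an isotonic quantile curve has $q_i<l_i$ for some $i$. Then $q_j<y_j$ for at least $s$ indices $j\in I$, so $(l,u)$ is reported with probability at most $(1-\gamma)^s\le\alpha$. The case $q_i>u_i$ is symmetric, and in all other cases the band always covers $q$.

Take for $I$ the indices outside the blocks in $T$, and $y_j=j/n$. Under $F^T$, the band (8) equals $(l,u)$ almost surely. The length of $[l_i,u_i]\cap[0,1]$ is at most $(2s+m\#T)/n$. It is at most $2s/n$ unless $i$ is within distance $s$ of a block in $T$. Therefore
$$\bar W'\le2s+(m+2s)m(\#T)^2/n=2s+o(1).$$
This proves part (iii). ∎

## 4 Examples

**A linear trend.** Let $\gamma=1/2$ and $Y_i=i+\sigma\varepsilon_i$. The errors are independent with a continuous symmetric distribution function $G$ such that $G(u)>1/2$ for $u>0$. Put
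$$d(u):=H(G(-u))=-\tfrac12\log\bigl(4G(u)G(-u)\bigr).$$
Here $\tau(r)$ is $\lfloor r\rfloor$, truncated to $[0,n]$. Using the levels $r=jv$ for the lower bound, we get
$$\bigl(\lfloor n/v\rfloor-1\bigr)e^{-v\,d(v/\sigma)}\le\Sigma(v)\le2(n/v+1)\,e^{-v\,d((v-1)/\sigma)} .$$
For fixed $G$ and $\sigma$, this determines the optimal width as $n\to\infty$:

| Errors | order of $d(u)$ for large $u$ | order of $v_*$ |
|---|---|---|
| bounded | $\infty$ | $1$ |
| Gaussian | $u^2$ | $(\log n)^{1/3}$ |
| Laplace | $u$ | $(\log n)^{1/2}$ |
| Cauchy | $\log u$ | $\log n/\log\log n$ |

The band of Section 2 attains these rates without knowing $G$. By Theorem 5(ii), no sign-based band attains any of them.

For Gaussian errors and $1\le\sigma\le n$, the same bounds show that $v_*$ has order $(\sigma^2\log n)^{1/3}$. After division by $n$, the case $\sigma=n$ is ordinary regression on $[0,1]$. There we recover the familiar rate $(\log(n)/n)^{1/3}$, which the band of Dümbgen and Lüthi attains.

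These statements translate into vertical widths. Suppose that $L$ and $U$ are isotonic and enclose $q_i=i$. Then $U_i-L_i\le2W$ for $W<i\le n-W$. Conversely, if $1\le r\le n$ and $w(r)\ge k\ge1$, then $U_i-L_i\ge(k-1)/2$ for some $i$ with $|i-r|\le k$.

**A window of levels, and jumps.** If the curve has a long flat part, $W$ may be dominated by that part. One can then fix a window $[r_0,r_1)$ of levels in advance and compute the band from the responses clipped to $[r_0,r_1]$. Replacing bounds $L_i\le r_0$ with $-\infty$ and bounds $U_i\ge r_1$ with $\infty$ gives an honest band for the original curve.

For the clipped data, only levels in the window contribute to $\Sigma(v)$. With this smaller $v_*$, Theorem 3(ii) bounds $w(r)$ simultaneously for $r_0<r<r_1$. The proof of Theorem 3(i), restricted to these levels, gives the matching lower bound.

Suppose in particular that (S) holds and the window lies inside a jump. That is, for some index $j$ and some $\delta>0$, we have $F_j(r_0)\ge\gamma+\delta$ and $F_{j+1}(r_1)\le\gamma-\delta$. Since $H(p)\ge2(p-\gamma)^2$, we get $\Sigma(v)\le2e^{-2\delta^2v}$. So the band crosses the window within $O_p(\delta^{-2})$ design points, with no factor $\log n$.

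**Without stochastic ordering.** Let $\gamma=1/2$. Under $F^0$, let the first $s$ responses be $0$, the last $s$ be $1$, and the others be uniform on $\{0,1\}$. Both $1_{[i>s]}$ and $1_{[i>n-s]}$ are isotonic median curves. So any honest band has $w(1/2)\ge n-2s$ with probability at least $1-2\alpha$.

For $j\in\{2s,4s,\dots\}$ with $j\le n-2s$, obtain $F^j$ from $F^0$ by setting $Y_i=0$ for $j-s<i\le j$ and $Y_i=1$ for $j<i\le j+s$. Then $F^j$ has the isotonic median curve $1_{[i>j]}$. The honest band (8), with $I$ the set of deterministic responses, has $W\le2s$ under $F^j$.

Under $F^0$, the likelihood ratios of the $F^j$ are independent with variance less than $4^s$. Hence the average of these laws approaches $F^0$ in total variation. Every honest band therefore has $\mathbb EW\ge(1-2\alpha-o(1))n$ under some $F^j$. So without (S), the constant in (2) would have to be of order $n$, whatever band is used.
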